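# Flows over Time: The Price of a More Realistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall and Schilling proposed the rate-dependent model of flows over time as a more realistic substitute for inflow-dependent transit times. We ask how much time this realism costs. Assume that flow may slow down and wait, and that $x\tau(x)$ is convex for every transit time function $\tau$. Then, in any network and for any number of commodities, the optimal time horizon grows by a factor of at most $\mathrm e/(\mathrm e-1)$. The factor is $3/2$ for convex $\tau$ and about $1.1754$ for Greenshields' curve. All three bounds are tight.

If each edge of the inflow-dependent model is cut into $n$ pieces, the worst factor becomes $1+\Theta(n^{-1/2})$. For first-in-first-out flows it is exactly $(1-\mathrm e^{-n}n^n/n!)^{-1}$. For one commodity, the subdivided optima converge to the rate-dependent optimum. Our method also gives an FPTAS for the variant of the rate-dependent model in which every set of commodities must be feasible on its own.

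## 1 Introduction

In the flows over time of Ford and Fulkerson [7], each edge has a constant transit time. On a road the transit time grows with the traffic, and a model has to say which traffic is meant. In the *inflow-dependent* model of Carey and Subrahmanian [3], it is the rate at which flow enters the edge. In the *load-dependent* model of Köhler and Skutella [13], it is the amount of flow on the edge. Hall and Schilling [10] pointed out artifacts of both. They proposed the *rate-dependent* model, in which the speed at each point of an edge is limited by the flow rate at that point.

For one commodity, temporally repeated flows give $(2+\varepsilon)$-approximations for the quickest flow problem in the two older models [12, 13]. The inflow-dependent model has an FPTAS for any number of commodities [9]. For the rate-dependent model, Hall and Schilling prove $\mathcal{NP}$-hardness, give a heuristic, and leave approximation algorithms open.

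In their experiments, the heuristic's flows take about 1.5 times as long as those of the inflow-dependent FPTAS. This number mixes the loss of the heuristic with the difference between the models. We ask for the second quantity: *by how much can the optimal time horizon grow when the inflow-dependent model is replaced by the rate-dependent one?* For one commodity a factor of $2+\varepsilon$ is implicit in [12], and we know of no better earlier bound. A note in [10] also suggests subdividing the edges in the older models, so we ask the same question after subdivision.

The rate-dependent constraint is an inequality version of the kinematic wave model of traffic theory. On a single road that model is solved by the Lax–Hopf formula [1, 4], which we use. Convex programs for controlling such traffic appear in [5, 16]. Carey and Ge [2] study how a subdivided load-dependent link with given inflow approaches the kinematic wave solution. Our concern is with optimal values in networks, and with error bounds that hold uniformly over all instances.

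**Contributions, Outline of the Paper.** Section 2 states our standing assumptions: storage is allowed, feasibility regions are unbounded, and $x\tau(x)$ is convex. It also defines *strongly feasible* rate-dependent flows, in which every set of commodities is feasible on its own. All our bounds are achieved by flows of this stricter kind.

Section 3 characterizes the entry and exit times that strongly feasible flows can meet. Section 4 deduces that the worst ratio between the two models is already attained on one edge with one commodity, and computes it.

| Transit time functions | Worst ratio of the optimal horizons |
|---|---|
| all admissible | $\mathrm e/(\mathrm e-1)\approx1.582$ |
| convex, as assumed in [10] | $3/2$ |
| Greenshields | $1/(4\ln2\,(1-\ln2))\approx1.1754$ |

Section 5 treats subdivision into $n$ pieces. The worst ratio is $1+\Theta(n^{-1/2})$ for the inflow-dependent model, and we find it exactly for first-in-first-out flows. For the load-dependent model with positive transit times it is $1+O(n^{-1/2})$. For one commodity, the optima of both models converge to the rate-dependent optimum. Section 6 gives an FPTAS for quickest strongly feasible multicommodity flows, under a mild assumption on the encoding of the input.

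## 2 Preliminaries

We write $y^+=\max(y,0)$ and $\mathrm e$ for Euler's number. The edge index $e$ is dropped when the edge is fixed.

**2.1 Instances and Timetables.** We are given a directed graph $G=(V,E)$ and commodities $K=\{1,\dots,k\}$. Commodity $i$ has a source $s_i$, a sink $t_i$ reachable from it, and a demand $d_i>0$. Edge $e$ has a capacity $u_e>0$ and a transit time function $\tau_e:[0,u_e]\to[0,\infty)$.

Throughout, $\tau_e$ is continuous and nondecreasing, and
$$g_e(x):=x\,\tau_e(x)$$
is convex. This is weaker than the convexity assumption of [10], which in our setting says that $\tau_e$ itself is convex.

A *timetable* with horizon $T$ gives, for each edge $e$ and commodity $i$, two finite measures on $[0,T]$ with the same total mass: the entry times and the exit times. Let $I_{e,i}(\theta)$ be the amount entering before $\theta$, and $O_{e,i}(\theta)$ the amount leaving at or before $\theta$. The total masses must form a static $s_i$-$t_i$-flow of value $d_i$ that does not enter $s_i$ or leave $t_i$. Moreover,
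$$\sum_{e\in\delta^+(v)}I_{e,i}(\theta)\le\sum_{e\in\delta^-(v)}O_{e,i}(\theta)\qquad\text{for all }\theta\text{ and all }v\ne s_i,t_i.\tag{2.1}$$
In each model below, the entry and exit times of a flow must form a timetable. Thus demands are satisfied, and flow may be stored at nodes.

**2.2 Flows over Time**

**2.2.1 Inflow-Dependent Transit Times.** Commodity $i$ enters an edge at a measurable rate $f_i(\theta)\ge0$, with $f:=\sum_if_i\le u$. Flow entering at time $\theta$ leaves at time $\theta+\tau(f(\theta))$. The flow is *first-in-first-out* (FIFO) if, on every edge, this exit time is nondecreasing on $\{\theta: f(\theta)>0\}$.

**2.2.2 Load-Dependent Transit Times.** Whenever we use this model we assume $\tau(0)>0$ on all edges. The inflow rate is again at most $u$. The *load* is the amount of flow on the edge. When the load is $g(x)$, all flow on the edge moves at speed $1/\tau(x)$, the edge having length one. Transit times are at most $\tau(u)$, so the load never exceeds $g(u)$.

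**2.2.3 Rate-Dependent Transit Times.** Let $D_i(\theta,p)$ be the amount of commodity $i$ that has passed position $p\in[0,1]$ of the edge by time $\theta$. This function is Lipschitz, nondecreasing in $\theta$ and nonincreasing in $p$. It is zero for $\theta\le0$ and constant for $\theta\ge T$. Its boundary values are $I_i=D_i(\cdot,0)$ and $O_i=D_i(\cdot,1)$.

A set $S\subseteq K$ has *rate* $f_S=\partial_\theta\sum_{i\in S}D_i$ and *density* $\rho_S=-\partial_p\sum_{i\in S}D_i$. Its pace, the inverse of its speed, is $\rho_S/f_S$. We use the unbounded feasibility regions $\{(x,y):x\le u,\ y\ge\tau(x)\}$, the type used in the hardness proof and the experiments of [10]. Rate and pace lie in this region if
$$f_S\le u\quad\text{and}\quad\rho_S\ge g(f_S).\tag{2.2}$$
We impose (2.2) almost everywhere, so trajectories may have corners. The flow is *feasible* if (2.2) holds on every edge for $S=K$. It is *strongly feasible* if (2.2) holds on every edge for all $S\subseteq K$.

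**Remark.** Feasibility alone lets one commodity borrow speed from another. Take a path of any length with $u=1$ and $\tau\equiv1$ on each edge. Each edge has a local commodity of demand one, and a further commodity of demand one uses the whole path. On every edge give the latter $D_0=\min((\theta-1)^+,1)$, and give the local commodity $\min((\theta-p)^+,2)-D_0$. This flow is feasible and has horizon 3, although one commodity crosses the path in zero time.

Strong feasibility excludes this. For constant transit times it gives the same optimum as the classical model with storage, so the quickest flow problem remains $\mathcal{NP}$-hard [8].

**2.2.4 Problem Definitions.** We denote the infimum of the possible horizons by $T_{\rm in}$, $T_{\rm fifo}$ and $T_{\rm load}$ for inflow-dependent, FIFO inflow-dependent and load-dependent flows. We write $T_{\rm rate}$ for feasible and $T^*$ for strongly feasible rate-dependent flows. Clearly $T_{\rm rate}\le T^*$, with equality if $k=1$.

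A superscript $(n)$ refers to the instance in which each edge is replaced by a path of $n$ *pieces*, each with capacity $u$ and transit time function $\tau/n$. Storage is allowed at the new nodes as well.

## 3 The Window Condition

Fix an edge and define
$$B(L,q):=\max_{0\le x\le u}\big(Lx-q\,g(x)\big),\qquad\beta(L):=B(L,1).$$
The function $B$ is convex and Lipschitz. For $q\ge0$ it is nondecreasing in $L$ and zero for $L\le0$. For $M>0$ let
$$R(M):=\min_{0<x\le u}\big(\tau(x)+M/x\big).$$
Then $\beta(L)\ge M$ if and only if $L\ge R(M)$. The first lemma shows in particular that $M$ units of flow need at least $R(M)$ time to cross the edge.

**Lemma 3.1.** *Let $D$ be Lipschitz and nondecreasing in $\theta$. Its rate and density satisfy (2.2) almost everywhere if and only if*
$$D(\theta+L,p+q)-D(\theta,p)\le B(L,q)\tag{3.1}$$
*for all $\theta,L\in\mathbb R$ and $0\le p\le p+q\le1$.*

*Proof.* Under (2.2), the derivative of $D$ in direction $(L,q)$ is $Lf-q\rho\le B(L,q)$. Integration gives (3.1) along almost every segment with this direction, and continuity gives it along all of them.

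Conversely, (3.1) gives $Lf-q\rho\le B(L,q)$ at every interior point of differentiability. With $(L,q)=(1,0)$ we get $f\le u$. With $q=1$ we get $\rho\ge\sup_L(Lf-\beta(L))=g(f)$, since $g$ is convex and continuous. ♢

A rate-dependent flow *meets* a timetable if $D_{e,i}(\cdot,0)\le I_{e,i}$ and $D_{e,i}(\cdot,1)\ge O_{e,i}$ for all $e$ and $i$. The *volume* of the window $[a,b]$ on edge $e$ is
$$M_e(a,b):=\sum_{i\in K}\big(O_{e,i}(b)-I_{e,i}(a)\big)^+ .$$
At least this much flow has to enter and leave the edge within the window.

**Theorem 3.2.** *A timetable with horizon $T$ is met by a strongly feasible flow with horizon $T$ if and only if*
$$M_e(a,b)\le\beta_e(b-a)\qquad\text{for all }e\in E\text{ and }a,b\in\mathbb R.\tag{3.2}$$

This resembles Horn's condition for scheduling with deadlines [11], and $\beta$ plays the role of a service curve [14]. The difficulty is that commodities must overtake each other inside the edge while (2.2) holds at almost every point. We give priority to the earliest deadline, and let each priority class move as if the later classes were absent.

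*Proof.* Necessity follows from (3.1), applied to the set of commodities with $O_i(b)>I_i(a)$. For sufficiency we treat each edge separately, since meeting the timetable preserves (2.1).

*Step 1: one class.* Let $J$ be bounded, nondecreasing, left-continuous, and zero on $(-\infty,0]$. The Lax–Hopf formula is
$$\mathcal LJ(\theta,p):=\min_{a\in\mathbb R}\big(J(a)+B(\theta-a,p)\big).$$
Since $J$ is lower semicontinuous, the minimum is attained, and it is attained at some $a\le\theta$. The function $\mathcal LJ$ is Lipschitz. We claim that its rate and density satisfy
$$0\le f\le u,\qquad\rho=g(f)\qquad\text{almost everywhere.}\tag{3.3}$$
Take a point of differentiability with $0<p<1$, and a minimizer $a$. The convex function $J(a)+B(\cdot-a,\cdot)$ touches $\mathcal LJ$ from above there. Hence $(f,-\rho)$ is a subgradient of $B$ at $(\theta-a,p)$. It is therefore a convex combination of points $(x,-g(x))$ for which $x$ attains the maximum defining $B$. These $x$ form an interval on which $g$ is affine, which proves (3.3).

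*Step 2: adding a class.* Let $J'$ be a second such function, and put $C:=\mathcal L(J+J')-\mathcal LJ$. Inserting a minimizer $a\le\theta$ for $\mathcal LJ$ shows that
$$0\le C(\theta,p)\le J'(\theta).\tag{3.4}$$
We show that $C$ is nondecreasing in $\theta$; this is the comparison principle for conservation laws. Fix $p$ and $\theta<\theta'$. Let $a$ be optimal for $\mathcal LJ(\theta,p)$, and $a'$ for $\mathcal L(J+J')(\theta',p)$. We need
$$\mathcal L(J+J')(\theta,p)+\mathcal LJ(\theta',p)\le\mathcal L(J+J')(\theta',p)+\mathcal LJ(\theta,p).$$
If $a\le a'$, insert $a$ and $a'$ in the two terms on the left, and use $J'(a)\le J'(a')$. If $a>a'$, insert $a'$ and $a$, and use the convexity inequality
$$B(\theta-a',p)+B(\theta'-a,p)\le B(\theta'-a',p)+B(\theta-a,p).$$
So adding $J'$ can only raise the rate. By (3.3) it can only raise the density as well, and hence $C$ is nonincreasing in $p$.

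*Step 3: deadlines on a grid.* Let $b_r=rT/N$ for $r=0,\dots,N$. Condition (3.2) with $a=b=0$ gives $O_i(0)=0$. For $r\ge1$, class $(r,i)$ has the entry function
$$J_{r,i}:=\min\big(I_i,O_i(b_r)\big)-\min\big(I_i,O_i(b_{r-1})\big).$$
Add the classes in lexicographic order. Let $C_{r,i}$ be the increment of $\mathcal L$ caused by class $(r,i)$, and put $D_i:=\sum_rC_{r,i}$. By Step 2, $D_i$ has the required monotonicity, and (3.4) gives $D_i(\theta,p)\le I_i(\theta)$.

The classes with first index at most $r$ have the total entry function $J=\sum_i\min(I_i,O_i(b_r))$. By (3.2),
$$\mathcal LJ(b_r,1)=\sum_iO_i(b_r)+\min_a\big(\beta(b_r-a)-M(a,b_r)\big)\ge\sum_iO_i(b_r).$$
The right side is the total mass of these classes, and by (3.4) no class contributes more than its own mass. So each contributes all of it, and $D_i(b_r,1)\ge O_i(b_r)$. In particular, $D_i$ is constant for $\theta\ge T$.

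Now number the classes consecutively and let $\phi_\ell\ge0$ be the rate of class $\ell$. By (3.3), its density is
$$g(\phi_1+\dots+\phi_\ell)-g(\phi_1+\dots+\phi_{\ell-1}).$$
Let $S$ be any set of classes. Since $g$ is convex, this difference does not increase if we omit from both sums the classes outside $S$. Summing over $\ell\in S$ gives $\rho_S\ge g(f_S)$, and $f_S\le u$ is clear. So the flow is strongly feasible.

*Step 4: the limit.* Let $N$ run through the powers of two. The functions $D_i$ have rate at most $u$ and density at most $g(u)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limit is strongly feasible by Lemma 3.1. It satisfies $D_i(\cdot,0)\le I_i$, and $D_i(b,1)\ge O_i(b)$ at all grid points $b$. Approaching any other $b$ from above gives the same inequality there. ♢

Multiplying all times of a timetable by a constant gives the form that we use.

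**Corollary 3.3.** *Suppose that in a timetable with horizon $T$, every window of volume $M=M_e(a,b)>0$ satisfies $R_e(M)\le c\,(b-a)$. Then $T^*\le cT$.*

## 4 Comparison of Models

Let $w(y):=\max\{x\in[0,u]:\tau(x)\le y\}$, with $w(y)=0$ for $y<\tau(0)$. Define
$$A(L):=\int_0^Lw(y)\,dy,\qquad\alpha(\tau):=\sup_{L:\,A(L)>0}\frac{R(A(L))}{L}.$$
As with the price of anarchy in selfish routing [15], the worst case turns out not to depend on the network.

**Theorem 4.1.** *Every instance satisfies*
$$T_{\rm rate}\le T^*\le\max_{e\in E}\alpha(\tau_e)\cdot T_{\rm in}.$$
*For every $\tau$, the supremum of $T_{\rm rate}/T_{\rm in}$ over instances with one commodity and one edge with function $\tau$ equals $\alpha(\tau)$.*

*Proof.* In an inflow-dependent flow, the flow entering at time $\theta$ leaves by time $b$ only if $f(\theta)\le w(b-\theta)$. Hence $M(a,b)\le A(b-a)$, and Corollary 3.3 applies with $c=\max_e\alpha(\tau_e)$.

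On a single edge with demand $A(L)$, the inflow rate $w(L-\theta)$ shows that $T_{\rm in}\le L$. Lemma 3.1 gives $T_{\rm rate}\ge R(A(L))$. ♢

The value $\alpha(\tau)$ does not change when the units of time and flow are rescaled. We evaluate it in three cases.

**Theorem 4.2.**

*(a) Always $\alpha(\tau)\le\mathrm e/(\mathrm e-1)$, with equality for $\tau(x)=(1-1/x)^+$ and $u=\mathrm e$.*

*(b) If $\tau$ is convex, then $\alpha(\tau)\le3/2$, with equality for $\tau(x)=(x-1)^+$ and $u=3$.*

*(c) For Greenshields' curve, $\tau(x)=2/(1+\sqrt{1-x})$ with $u=1$, we have $\alpha(\tau)=1/(4\ln2\,(1-\ln2))$.*

*Proof.* For the upper bounds in (a) and (b), fix $L$ and choose units such that $A(L)=1$ and $R(1)=1$. We have to bound $L$ from below.

(a) From $\tau(x)\ge1-1/x$ we get $w(y)\le1/(1-y)$ for $y<1$. If $L<1$, then $1=A(L)\le-\ln(1-L)$, so $L\ge1-1/\mathrm e$. The stated function has $R(1)=1$ and $A(1-1/\mathrm e)=1$.

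(b) Let $x_0$ attain the minimum in $R(1)$. Optimality of $x_0$ and convexity of $\tau$ give
$$\tau(x)\ge\tau(x_0)+\frac{x-x_0}{x_0^2}=1-\frac2{x_0}+\frac{x}{x_0^2}\qquad(0\le x\le u).$$
Hence $w(y)\le\big(2x_0-x_0^2(1-y)\big)^+$. The integral of this bound over $[0,2/3]$ is
$$1-\Big(1-\frac{2x_0}3\Big)^2\ \text{ if }x_0\le2,\qquad\frac12\Big(\Big(2-\frac{x_0}3\Big)^+\Big)^2\ \text{ if }x_0\ge2.$$
Both values are at most one. The bound is nondecreasing in $y$, so $A(L)=1$ forces $L\ge2/3$. The stated function has $A(2)=4$ and $R(4)=3$.

(c) Here $w(y)=4(y-1)/y^2$ on $[1,2]$ and $w(y)=1$ for $y\ge2$. Put $\eta=2\ln2-1$ and $\kappa=1-\eta^2=4\ln2\,(1-\ln2)\approx0.8508$. Direct calculation gives $\beta(L)=L-2+1/L$ for $L\ge1$, and
$$A(L)=\begin{cases}4(\ln L+1/L-1),&1\le L\le2,\\ L-2+2\eta,&L\ge2.\end{cases}$$
It suffices to show that $h(L):=\beta(L/\kappa)-A(L)$ is nonnegative on $[1,\infty)$ and has a zero with $L>1$.

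For $L\ge2$ we have $h(L)=(\eta L-\kappa)^2/(\kappa L)$, which vanishes at $L=\kappa/\eta>2$. On $[1,2]$, the quadratic $L^2h'(L)=L^2/\kappa-4L+4-\kappa$ is positive at 1 and negative at 2. So $h$ first increases and then decreases on this interval, and it is nonnegative at both ends. ♢

**Remark.** The experiments in [10] use an unbounded region derived from Greenshields' curve. We take this to be the region of part (c). The flows of the FPTAS have horizon at least $T_{\rm in}$. A reported ratio of 1.5 then means that the heuristic is at least $1.5/1.1754>1.27$ times slower than the rate-dependent optimum. So most of the observed gap is due to the heuristic, and its agreement with part (b) is a coincidence.

## 5 Subdividing the Edges

**5.1 Any Number of Commodities.** Let
$$\lambda_n:=\frac{\mathrm e^{-n}n^n}{n!}\sim\frac1{\sqrt{2\pi n}}.$$
The constant $1-\lambda_n$ is familiar as the correlation gap of uniform matroids [17].

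**Theorem 5.1.** *Every instance satisfies, for all $n\ge1$:*

*(a) $T^{(n)}_{\rm in}\ge(1-1/\sqrt{2n})\,T^*$;*

*(b) $T^{(n)}_{\rm fifo}\ge(1-\lambda_n)\,T^*$;*

*(c) $T^{(n)}_{\rm load}\ge(1-1/\sqrt n)\,T^*$ and $T_{\rm load}\ge T^*/2$, provided that all $\tau_e(0)>0$.*

*Proof.* Take a flow in the subdivided instance. Entry into the first piece and exit from the last piece of each edge define a timetable for $G$. Fix an edge and a window $[a,b]$ of volume $M>0$. By Corollary 3.3, it suffices to show that $b-a$ is at least the stated multiple of $R(M)$.

We first trace the flow through the pieces $0,\dots,n-1$. On each piece, each commodity defines a measure on pairs of entry and exit times. At a new node, (2.1) lets us match exits to entries by quantiles so that no entry precedes its exit. Gluing these couplings gives a measure on itineraries through the whole edge. Those lying within $[a,b]$ have mass at least $M$, summed over the commodities. Let $\nu$ be a submeasure of them with mass $M$.

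Shift time so that $a=0$, and choose units such that $M=R(M)=n$. Write $L$ for the length of the window. The definition of $R$ gives
$$\tau(x)/n\ge1-1/x\qquad(0<x\le u).\tag{5.1}$$
We may assume $\gamma:=n-L>0$.

Let $\{\theta\}$ denote the fractional part of $\theta$, put $\varphi=\{L\}$, and let $Q(\theta)$ be the number of integers in $(\theta,\theta+\gamma)$. Since $L+\gamma$ is an integer, $Q$ has period one and mean $\gamma$, and it equals $\lfloor\gamma\rfloor$ for $0<\{\theta\}<\varphi$. Therefore
$$\int_0^LQ(\theta)\,d\theta=\gamma L-\varphi(1-\varphi).\tag{5.2}$$

(a) For an itinerary, let $\theta_j$ be the time of entry into piece $j$, and $\theta_n$ the final exit time. Let $f_j$ be the total inflow rate of piece $j$, and put $h_j=\min(1,1/f_j(\theta_j))$. By (5.1),
$$\theta_{j+1}\ge\theta_j+1-h_j.$$
So the lead $z_j:=j-\theta_j$ satisfies $z_0\le0$, $z_n\ge\gamma$ and $z_{j+1}\le z_j+h_j$.

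Let $\psi(z)=\min(z^+,\gamma)$. Define $y(z)=1+z$ on $(-1,0]$, $y(z)=1$ on $(0,\gamma)$, and $y(z)=0$ elsewhere. Then $\psi(z+h)-\psi(z)\le h\,y(z)$ for $0<h\le1$. Telescoping gives
$$\gamma\le\sum_{j=0}^{n-1}h_j\,y(j-\theta_j).$$
We integrate this with respect to $\nu$. The distribution of $\theta_j$ has a density of at most $f_j$, and $h_j\le1/f_j(\theta_j)$. Hence
$$n\gamma\le\int_0^L\sum_{j\in\mathbb Z}y(j-\theta)\,d\theta=\int_0^L\big(Q(\theta)+1-\{\theta\}\big)\,d\theta=\gamma L+\frac L2-\frac{\varphi(1-\varphi)}2.$$
Thus $\gamma^2\le L/2<n/2$, and $L/n=1-\gamma/n\ge1-1/\sqrt{2n}$.

(b) Let $q_j:[0,n)\to[0,L]$ be the quantile function of $\theta_j$ under $\nu$, and extend it by $q_j=L$ on $[n,\infty)$. For $j<n$, the density bound gives $q_j'(m)\ge1/f_j(q_j(m))$ for almost all $m<n$.

By FIFO, the exit time from piece $j$ is a nondecreasing function of the entry time. So for almost all $m<n$, the value $q_{j+1}(m)$ is at least the exit time belonging to $q_j(m)$. With (5.1) we obtain
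$$q_{j+1}(m)\ge q_j(m)-q_j'(m)+\mathbf 1[m<n]\qquad\text{for almost all }m\ge0.\tag{5.3}$$

For any bounded nondecreasing $q$, integration by parts gives
$$\int_0^\infty\mathrm e^{-z}\big(q(m+z)-q'(m+z)\big)\,dz\ge q(m),$$
since the singular part of $dq$ is nonnegative. Let $Z_0=0$, and let $Z_1<Z_2<\cdots$ be the points of a Poisson process of rate one. Evaluate (5.3) at $Z_{j+1}$ and condition on $Z_j$. This gives
$$\mathbb E\,q_{j+1}(Z_{j+1})\ge\mathbb E\,q_j(Z_j)+\Pr[Z_{j+1}<n].$$
Let $P$ be the number of points in $[0,n]$. Summing over $j$ yields
$$L\ge\sum_{j=1}^n\Pr[Z_j<n]=\mathbb E\min(P,n)=n(1-\lambda_n).\tag{5.4}$$
The last equality holds because the sum $\sum_{r<n}(n-r)\mathrm e^{-n}n^r/r!$ telescopes to $n\lambda_n$.

(c) Identify piece $j$ with the interval $(j,j+1)$, and let $X(\theta)\in[0,n]$ be the position of an itinerary. The lead $z(\theta)=X(\theta)-\theta$ is Lipschitz, with $z(0)=0$ and $z(L)=\gamma$. Hence
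$$\gamma=\int_0^Lz'(\theta)\,\mathbf 1[0<z(\theta)<\gamma]\,d\theta.$$
While the itinerary waits at a node, $z'=-1$. On a piece with load $l=x\tau(x)/n>0$, inequality (5.1) gives $l\ge x-1$. The speed there is $x/l\le1+1/l$, so $z'\le1/l$.

Integrate with respect to $\nu$. At time $\theta$, a piece carries $\nu$-mass at most $l$ and so contributes at most one. It contributes only if it meets $(\theta,\theta+\gamma)$, and at most $Q(\theta)+1$ pieces do. By (5.2),
$$n\gamma\le\gamma L-\varphi(1-\varphi)+L.$$
Thus $\gamma^2\le L<n$, which gives the first bound. For $n=1$ we have $\varphi=L=1-\gamma$, and the inequality reads $\gamma\le L$. This gives the second. ♢

The next theorem shows that (b) is exact and that (a) has the right order.

**Theorem 5.2.** *For every $n$ there is an instance with one edge and one commodity for which*
$$T^{(n)}_{\rm in}\le T^{(n)}_{\rm fifo}=(1-\lambda_n)\,T_{\rm rate}.$$

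*Proof.* Take $\tau(x)=n(1-1/x)^+$, capacity $\mathrm e^n$ and demand $n$. Lemma 3.1 gives $T_{\rm rate}\ge R(n)=n$. Put $L=n(1-\lambda_n)$, and let the unit of flow with index $m\in[0,n]$ reach the $j$th node of the subdivided edge at time
$$\theta_j(m):=L-\sum_{r=1}^{n-j}\Pr[Z_r<n-m],\qquad j=0,\dots,n.$$
By (5.4), $\theta_0(0)=0$, and clearly $\theta_n\equiv L$. Summing the densities of the $Z_r$ gives, for $j<n$,
$$\theta_j'(m)=\Pr[Z_{n-j}>n-m]\in[\mathrm e^{-n},1].$$
So unit $m$ enters piece $j$ at rate $1/\theta_j'(m)\in[1,\mathrm e^n]$. Its transit time there is $1-\theta_j'(m)=\theta_{j+1}(m)-\theta_j(m)$, as required. This is a FIFO flow with horizon $L$, and Theorem 5.1(b) gives equality. ♢

**5.2 One Commodity.** For $k=1$ we complement Theorem 5.1 with an upper bound. The argument is the cut argument of Ford and Fulkerson [7], applied to the temporally repeated flows of Köhler and Skutella [13].

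**Theorem 5.3.** *For one commodity, $T^{(n)}_{\rm in}\le T_{\rm rate}$ for all $n$. If all $\tau_e(0)>0$, then also $T^{(n)}_{\rm load}\le T_{\rm rate}$. Hence these optima converge to $T_{\rm rate}$, with relative errors of at most $1/\sqrt{2n}$ and $1/\sqrt n$, respectively.*

*Proof.* Let $s$, $t$ and $d$ be the source, sink and demand. Delete the edges into $s$ and out of $t$. Suppose that a feasible rate-dependent flow with horizon $T$ exists. Let $\Phi$ be the maximum of $T|x|-\sum_eg_e(x_e)$ over static $s$-$t$-flows $x\le u$, where $|x|$ is the flow value.

Dualize flow conservation. The objective is concave and continuous on a compact box, so the minimax theorem gives
$$\Phi=\inf\Big\{\sum_{e=(v,v')}\beta_e(\pi_{v'}-\pi_v):\ \pi\in\mathbb R^V,\ \pi_s=0,\ \pi_t=T\Big\}.$$
For every such $\pi$, conservation (2.1) and Lemma 3.1 give
$$d\le\sum_{e=(v,v')}\big(D_e(\pi_{v'},1)-D_e(\pi_v,0)\big)\le\sum_{e=(v,v')}\beta_e(\pi_{v'}-\pi_v).$$
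Thus $d\le\Phi$.

Take an optimal $x$ without cycles, and decompose it into path flows $x_P>0$. Each path has length $\tau_P:=\sum_{e\in P}\tau_e(x_e)\le T$, because otherwise reducing $x_P$ would improve the objective. Send flow into $P$ at rate $x_P$ during $[0,T-\tau_P)$, with constant transit time $\tau_e(x_e)/n$ on each piece of $e$. This delivers $\sum_Px_P(T-\tau_P)=\Phi\ge d$ by time $T$, and we scale it down to $d$. The inflow rate of each piece of $e$ is at most $x_e$.

Now keep these inflow rates and change the model. Inflow-dependent transit times are at most $\tau_e(x_e)/n$. For load-dependent ones, write the supremum of the load on a piece as $\bar x\,\tau_e(\bar x)/n$. All transit times on that piece are at most $\tau_e(\bar x)/n$, so its load is always at most $x_e\tau_e(\bar x)/n$. Hence $\bar x\le x_e$, and transit times are again at most $\tau_e(x_e)/n$. In both models, flow that arrives early waits at the next node. ♢

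The example in Section 2.2.3 shows that Theorem 5.3 does not extend to several commodities.

## 6 Computation of Rate-Dependent Flows over Time

The window condition is linear, up to taking positive parts, so it leads to an algorithm. We assume that the demands, the capacities and the values $\tau_e(u_e)$ are given rationals, and that each $\beta_e$ can be evaluated exactly in polynomial time at rational arguments. This holds for explicitly given rational piecewise linear $\tau_e$ and for Greenshields' curve.

Consider timetables in which all entries and exits occur at times $0,\Delta,\dots,N\Delta$. Since $\beta_e$ is nondecreasing, (3.2) need only be checked when $a$ and $b$ are grid points. With one auxiliary variable for each positive part, these timetables are the solutions of a linear program $\mathrm{LP}(N,\Delta)$ of size $O(k|E|N^2)$.

Given a solution, Step 3 in the proof of Theorem 3.2, run on the same grid, already meets the timetable. Each function $\mathcal LJ$ is then a minimum of $O(N)$ explicit functions. So the flow has a description of polynomial size.

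**Theorem 6.1.** *Under these assumptions, the quickest strongly feasible multicommodity flow problem has an FPTAS.*

*Proof.* We adapt the averaging technique of Fleischer and Skutella [6]. For $0<\varepsilon\le1$ put
$$W=\lceil|V|/\varepsilon\rceil,\qquad N_0=\lceil(|V|+W)/\varepsilon\rceil,\qquad N=N_0+|V|+W.$$
Suppose that a strongly feasible flow with horizon $T$ exists. We show that $\mathrm{LP}(N,\Delta)$ is feasible for $\Delta=(1+\varepsilon)T/N_0$. The resulting horizon is $N\Delta\le(1+\varepsilon)^2T$.

Choose the unit of time so that $T=N_0$. For each edge and commodity, match entries to exits by quantiles. The mass that enters and leaves $e$ within $[a,b]$ is then exactly $M_e(a,b)\le\beta_e(b-a)$.

Round all entry and exit times down to integers. This preserves (2.1) and gives a static flow in a finite time-expanded graph with holdover edges. Decompose it into paths and cycles, and discard the cycles. Replace any closed subwalk in $G$ by waiting, so that every path is simple in $G$.

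Split each path flow into $W$ equal parts, indexed by $U=0,\dots,W-1$. If the $j$th edge of the path has rounded entry and exit times $r$ and $r'$, let part $U$ enter it at $r+j-1+U$ and leave it at $r'+j+U$. This gives a timetable on $\{0,\dots,N\}$.

If the new times lie in an integer window $[a,b]$, then the original times lie in $[a-h,b-h]$, where $h=j-1+U$. Different parts of the same unit have different $h$, and $h$ takes at most $|V|+W$ values. The new volume of $[a,b]$ is therefore at most
$$\frac{|V|+W}{W}\,\beta_e(b-a)\le(1+\varepsilon)\,\beta_e(b-a)\le\beta_e\big((1+\varepsilon)(b-a)\big),$$
where the last step uses convexity and $\beta_e(0)=0$. Stretching time by $1+\varepsilon$ gives the required solution.

Feasibility of $\mathrm{LP}(N,\Delta)$ is monotone in $\Delta$. Moreover,
$$\frac{d_1}{\sum_eu_e}\le T^*\le\sum_e\tau_e(u_e)+\frac{\sum_id_i}{\min_eu_e}.$$
For the upper bound, send the commodities along simple paths with total rate $\min_eu_e$ and constant paces $\tau_e(u_e)$. Binary search on $\Delta$ thus finds a horizon of at most $(1+\varepsilon)^3T^*$ after polynomially many linear programs. ♢

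By Theorems 4.1 and 4.2, the computed horizon is also at most $(3/2+O(\varepsilon))\,T_{\rm in}$ when the transit time functions are convex.

## 7 Conclusion

Under the assumptions of Section 2, the worst-case cost of passing from the inflow-dependent to the rate-dependent model depends only on the transit time functions. We determined it exactly and showed that subdivision reduces the excess to order $n^{-1/2}$. For one commodity, the rate-dependent optimum is the common limit of the two older models.

Several questions remain open. When overtaking is allowed and $n\ge2$, the worst relative gap of the subdivided inflow-dependent model lies between $\lambda_n$ and $1/\sqrt{2n}$, and we do not know its exact value. We do not know whether the order $n^{-1/2}$ is tight for the load-dependent model, or whether the subdivided optima converge to $T^*$ for several commodities. Our FPTAS approximates $T^*$, which can be smaller than no other quantity than we have shown and, for several commodities, can exceed $T_{\rm rate}$; it gives no guarantee for the latter. Finally, our proofs use storage, so they do not cover bounded feasibility regions without storage at nodes.
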